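# The cost of one linear constraint in coordinatewise smooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random coordinate descent finds an approximate stationary point of a nonconvex function on a box in $\mathbb R^n$ with $O(n)$ partial derivatives, when the coordinate Lipschitz constant $L$, the initial gap $\Delta$ and the accuracy are fixed. In the presence of a linear equality constraint, the analysis of Patrascu and Necoara also requires Lipschitz constants for pairs of coordinates. We determine the price of dropping this requirement. With one equality constraint and bounds, for instance on the simplex, every randomized algorithm needs $2^{n-10}$ measurements of the objective for $n\ge10$. This holds for arbitrarily small $L$ and $\Delta$, even if any linear functional may be measured. Conversely, $2^n+O(n^2+n^3L\Delta/\epsilon^2)$ function values, some at infeasible points, give an $\epsilon$-stationary point. Without bounds, and with $m$ equality constraints in general position, the term $2^n$ becomes $\Theta\big(\binom n\ell\big)$, where $\ell=2\lceil m/2\rceil\le n/3$. These lower bounds do not control the size of the coefficients of the hard functions. For explicit quartics of polynomial bit length we prove CLS-hardness at constant gap and constant accuracy.

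## 1 Introduction

A main attraction of random coordinate descent is that its rate depends only on the smoothness of the objective along the coordinate axes [13]. Patrascu and Necoara [15] showed that this remains true for nonconvex composite problems with separable constraints, using their Algorithm (1-RCD). For problems coupled by a constraint $a^Tx=b$ they proposed Algorithm (2-RCD), and analyzed it under the stronger assumption that the gradient is Lipschitz in every *pair* of coordinates. Other analyses of two-coordinate methods also control the curvature along pairs [3, 16].

For convex functions the stronger assumption costs nothing, since one may take $L_{ij}=L_i+L_j$ [12, Lemma 1]. For nonconvex functions this implication fails. It is then natural to ask whether the second assumption of [15] can be replaced by the first, perhaps with another algorithm and a polynomial loss in the dimension. We show that it cannot, and we find the order of the loss.

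The oracle lower bounds for stationary points in [5, 18], and their recent versions in fixed dimension [19] and with constraints [20], concern functions with a Lipschitz gradient. They cannot exceed the $O(\epsilon^{-2})$ gradient calls of the projected gradient method. Closer to our argument are [4, 7], which show that solving a linear system accurately takes order $n$ matrix-vector products. In the bit model, computing KKT points of polynomials on a box or a simplex is CLS-hard at exponentially small accuracy [2, 9, 10]; see [1] for unconstrained critical points. We know of no earlier lower bound that is superpolynomial in $n$ and $L\Delta/\epsilon^2$ for linearly constrained, coordinatewise smooth problems.

**Contribution.** Assuming only coordinatewise smoothness, we prove the following.

(a) For $n\ge10$, one equality constraint with nonzero coefficients, and bounds that define a compact feasible set of dimension $n-1$, at least $2^{n-10}$ adaptive linear measurements are needed (Theorem 1).

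(b) For $m$ equality constraints in general position and no bounds, at least $\frac18\binom n\ell$ measurements are needed, where $\ell=2\lceil m/2\rceil\le n/2$ (Theorem 2).

(c) A deterministic method attains the first bound, and the second for $\ell\le n/3$, up to absolute factors and an additive term $O(n^3L\Delta/\epsilon^2)$ (Theorem 3). In particular, one equality constraint alone has polynomial complexity, as do bounds alone. Only their combination is exponential.

(d) This combination is CLS-hard for explicit multilinear quartics, with gap at most $1$ and accuracy $1/2$ (Theorem 4).

**Content.** Section 2 states the problem and proves the oracle lower bounds. Section 3 presents the matching algorithm and its analysis. Section 4 constructs the explicit instances.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\mathbf 1$ for their sum and $\nabla_i f$ for partial derivatives. For an index set $I$ we put $x^I=\prod_{i\in I}x_i$ and denote by $\partial_I$ the corresponding mixed derivative. A polynomial is *multilinear* if it is a linear combination of the $x^I$. A matrix with $m$ rows is in *general position* if any $m$ of its columns are linearly independent. For $m=1$ this means that no entry vanishes.

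## 2 Lower bounds for constrained minimization of composite objective functions

In this section we first show that locating a critical point very accurately requires measuring a large part of the coefficients of a polynomial. We then hide this task at a small scale inside a constrained problem of constant accuracy.

### 2.1 Problem formulation

We consider
$$F^*=\inf_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\ :\ Ax=b\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $1\le m<n$. For $m=1$ we write $A=a^T$. Let $S=\ker A$, let $\bar h$ be the sum of $h$ and the indicator function of $\{Ax=b\}$, and let $X=\operatorname{dom}\bar h$.

**Assumption 1.**

(i) The function $f$ belongs to the class $\mathcal C_L$ of continuously differentiable functions with
$$|\nabla_if(x+\alpha e_i)-\nabla_if(x)|\le L|\alpha|\qquad\forall x\in\mathbb R^n,\ \alpha\in\mathbb R,\ i=1,\dots,n.$$

(ii) The function $h$ is proper, closed and convex.

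(iii) A point $x^0\in X$ is given with $F(x^0)-F^*\le\Delta$.

Multilinear polynomials belong to $\mathcal C_L$ for every $L\ge0$. Translations preserve multilinearity, so in all proofs we take $x^0=0$ and $b=0$.

As in [15], optimality is measured by the length of the step
$$d_\beta(x)=\arg\min_s\ \langle\nabla f(x),s\rangle+\tfrac\beta2\|s\|^2+\bar h(x+s).$$
For separable $h$ and no equality constraint, the rate of (1-RCD) in [15, Section 2] reads
$$\min_{0\le l\le k}E\|d_L(x^l)\|^2\le\frac{2n\Delta}{L(k+1)}.\tag{2}$$
For $m=1$ and pair constants $L_{ij}=\Gamma$, the rate of (2-RCD) in [15, Section 3.2] reads
$$\min_{0\le l\le k}E\|d_{n\Gamma}(x^l)\|^2\le\frac{n\Delta}{\Gamma(k+1)}.\tag{3}$$

Our upper bounds use a stronger criterion. A point $x$ is *$\epsilon$-stationary* if $\operatorname{dist}(-\nabla f(x),\partial\bar h(x))\le\epsilon$. By monotonicity of $\partial\bar h$, this implies $\|d_\beta(x)\|\le\epsilon/\beta$ for all $\beta>0$.

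A *measurement* of $f$ is the exact value of a linear functional at $f$. Examples are a function value or a partial derivative of any order, at any point of $\mathbb R^n$. A full gradient counts as $n$ measurements. An *algorithm* knows all data except $f$, chooses its measurements adaptively by measurable and possibly randomized rules, and returns a point $\hat x\in X$.

### 2.2 Locating a critical point from linear measurements

Let $W$ be a space of polynomials on $\mathbb R^r$ that is spanned by finitely many monomials, is invariant under translations, and contains the linear functions. We give it the Euclidean structure of the coefficients. For a decomposition $\mathbb R^r=T\oplus N$, define
$$W_{T,N}=\{R\in W:\ \langle\nabla R(u),v\rangle=0\ \ \forall u\in T,\ v\in N\},$$
and let $c_j(W)$ be the least codimension of $W_{T,N}$ in $W$ over all decompositions with $\dim T=j$.

Let $\phi$ be real analytic near a ball $Y=\{\|y\|\le\sigma\}$, with $\nabla\phi(0)=0$ and $\nabla^2\phi\succeq I$ on $Y$. Let $B\subset W$ be a sufficiently small closed ball centered at $0$. For $R$ in a neighborhood of $B$, the function $\phi+R$ then has a positive definite Hessian on $Y$ and a unique critical point $y(R)\in Y$. By the implicit function theorem, $y(R)$ is analytic in $R$.

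**Lemma 1.** *Let $0\le j<r$, $q<c_j(W)$ and $\theta>0$. There is $\eta>0$ such that, for $R$ uniform in $B$, every algorithm that makes $q$ measurements of $R$ and returns $\hat y$ satisfies $\Pr(\|\hat y-y(R)\|\le\eta)\le\theta$.*

*Proof.* Let $\mathcal A\subseteq W$ be an affine subspace with direction space $V$ that meets $\operatorname{int}B$. Put
$$E(R)=\{\nabla Q(y(R)):Q\in V\},\qquad \operatorname{rk}\mathcal A=\max_{R\in\mathcal A\cap\operatorname{int}B}\dim E(R).$$
The derivative of $y(\cdot)$ in the direction $Q$ is $-H^{-1}\nabla Q(y(R))$, where $H$ is the Hessian of $\phi+R$ at $y(R)$. Hence $\operatorname{rk}\mathcal A$ is the maximal rank of $y(\cdot)$ on $\mathcal A$. Since $W$ contains the linear functions, $\operatorname{rk}W=r$.

*Step 1: if $\operatorname{rk}\mathcal A=j$, then $\operatorname{codim}\mathcal A\ge c_j(W)$.* Let the maximum be attained at $R_0$, and let $y_0=y(R_0)$. Near $R_0$ the subspace $E(R)$ has constant dimension $j$, so it varies continuously. Put $T=H^{-1}E(R_0)$ and $N=E(R_0)^\perp$. Any $u\in T\cap N$ has $u^THu=0$, so $\mathbb R^r=T\oplus N$.

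Take a nonconstant $Q\in V$. Let $Q_k$, of degree $k\ge1$, be the lowest nonzero homogeneous part of $Q(y_0+\cdot)-Q(y_0)$. For each $u\in T$ there is $R'\in V$ with $y(R_0+\alpha R')=y_0+\alpha u+O(\alpha^2)$. Therefore
$$\nabla Q_k(u)=\lim_{\alpha\to0}\alpha^{1-k}\,\nabla Q\big(y(R_0+\alpha R')\big)\in E(R_0),$$
which says that $Q_k\in W_{T,N}$.

The space $W_{T,N}$ contains the constants and is spanned by homogeneous polynomials. It thus has a complement $U$ in $W$ spanned by homogeneous polynomials of positive degree. The lowest homogeneous part of a nonzero $G\in U$ lies in $U$, so $G(\cdot-y_0)\notin V$. Hence $\operatorname{codim}V\ge\dim U\ge c_j(W)$.

*Step 2: one more measurement.* Call an affine subspace *good* if it misses $\operatorname{int}B$ or has rank greater than $j$. Let $\mathcal A$ be good and of codimension less than $q$, and cut it into parallel hyperplanes. We claim that almost every slice is good.

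We may assume that $\mathcal A$ meets $\operatorname{int}B$. The points of $\mathcal A\cap\operatorname{int}B$ where the rank is not maximal are zeros of a nonzero analytic minor, so they form a null set. By Fubini's theorem, almost every slice either misses $\operatorname{int}B$ or contains a point of maximal rank. In the second case the slice has rank at least $\operatorname{rk}\mathcal A-1\ge j$. Rank exactly $j$ is excluded by Step 1, because the slice has codimension at most $q$.

*Step 3: a uniform choice of $\eta$.* First let $R$ be standard Gaussian in $W$. We may fix the random choices of the algorithm, orthonormalize its measurements and project its output onto $Y$. After $t$ measurements its state is $\omega=(\pi_1,\xi_1,\dots,\pi_t,\xi_t)$, with orthonormal $\pi_i\in W$ and $\xi_i=\langle\pi_i,R\rangle$. As usual for adaptive Gaussian information [17], the next answer is standard normal, and the conditional law of $R$ is that of
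$$R_\omega=G+\sum_{i\le t}(\xi_i-\langle\pi_i,G\rangle)\pi_i,\qquad G\text{ standard Gaussian}.$$
For $\eta\ge0$ define
$$\Phi_q(\omega,\eta)=\sup_{\hat y\in Y}\Pr\big(R_\omega\in B,\ \|y(R_\omega)-\hat y\|\le\eta\big),\qquad \Phi_t(\omega,\eta)=\sup_\pi E_\xi\,\Phi_{t+1}((\omega,\pi,\xi),\eta),$$
where $\pi$ ranges over unit vectors orthogonal to $\pi_1,\dots,\pi_t$. Every algorithm satisfies $\Pr(R\in B,\ \|\hat y-y(R)\|\le\eta)\le\Phi_0(\eta)$.

Each $\Phi_t$ is jointly upper semicontinuous. Indeed, the event in $\Phi_q$ is defined by closed conditions, expectations preserve upper semicontinuity by Fatou's lemma, and the suprema are over closed constraints on compact sets.

Suppose that the affine subspace determined by $\omega$ is good. For $t=q$ it has positive dimension. Either it meets $B$ in at most one point, or $y(\cdot)$ is a nonconstant analytic map on its intersection with $B$ and has null level sets. In both cases $\Phi_q(\omega,0)=0$. By Step 2 and backward induction, $\Phi_t(\omega,0)=0$ at all good states, and so $\Phi_0(0)=0$.

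By upper semicontinuity there is $\eta>0$ with $\Phi_0(\eta)$ as small as we wish. The uniform law on $B$ has bounded density with respect to the Gaussian law, and the lemma follows. ∎

**Lemma 2.** *(i) If $W$ consists of all multilinear polynomials and $r\ge2$, then $c_{r-1}(W)\ge2^{r-2}$.*

*(ii) If $W$ consists of all polynomials of degree at most $\ell$, then $c_j(W)=(r-j)\binom{j+\ell-1}{\ell-1}$.*

*Proof.* (i) Let $T=\{c^Ty=0\}$ and let $v$ span $N$. The codimension of $W_{T,N}$ is the rank of $R\mapsto(\partial_vR)|_T$, where $\partial_v$ is the directional derivative. If $v_i\ne0$ and $G\in W$ does not involve $y_i$, then $\partial_v(y_iG)=v_iG$ on $\{y_i=0\}$. This settles the case of a coordinate hyperplane $T$, and shows that $\partial_v$ always has rank at least $2^{r-1}$.

Otherwise $c$ has at least two nonzero entries. A multilinear polynomial vanishing on $T$ equals $(c^Ty)G$, where $G$ is multilinear and involves no variable in the support of $c$. Restriction to $T$ therefore lowers the rank by at most $2^{r-2}$.

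(ii) In linear coordinates $(u,v)\in T\times N$, the space $W_{T,N}$ is spanned by the monomials whose degree in $v$ differs from one. The stated number counts the remaining monomials. ∎

### 2.3 A family of multilinear objective functions

The next lemma is an elementary fact about products of linear forms, of a kind studied in zonotopal algebra [11].

**Lemma 3.** *Let $\tilde A\in\mathbb R^{k\times n}$ be in general position. Every polynomial of degree at most $k+1$ agrees on $\ker\tilde A$ with a multilinear polynomial of no larger degree, which can be chosen to depend linearly on it.*

*Proof.* By linearity and induction on the degree, it suffices to treat $x_ix^I$ with $i\in I$ and $|I|\le k$. The columns indexed by $I$ are independent. Hence on $\ker\tilde A$ the coordinate $x_i$ is a linear combination of coordinates outside $I$. Substitute this combination for the first factor. ∎

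With $k=1$, every quadratic on the hyperplane $S$ is available as an objective. A steep quadratic penalty can then impose further equalities, which in turn make higher degrees available. We carry this out in the following setting.

**Assumption 2.** We have $m=1$, no entry of $a$ vanishes, and $h$ is the indicator function of a closed, possibly unbounded box. The set $X$ is compact, and for some $\rho>0$ it contains $x^0+s$ for all $s\in S$ with $\|s\|\le2\rho$.

For $X=\{x\in[-1,1]^n:\mathbf 1^Tx=0\}$ and $x^0=0$ we may take $\rho=1/2$. For the standard simplex and its barycenter we may take $\rho=1/(2n)$.

**Lemma 4.** *Let Assumption 2 hold, $n\ge8$ and $\beta,\tau>0$. There are constants $\kappa,C\ge1$ with the following property. Let $\Lambda\ge1$, and let $\mathcal P$ be a bounded family of polynomials on $\mathbb R^{n-7}$, each the sum of a multilinear polynomial and a polynomial of degree at most $8$. Then there are $\delta>0$ and an affine map $P\mapsto f_P$ into the multilinear polynomials on $\mathbb R^n$ such that, for all $P\in\mathcal P$:*

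*(i) $f_P(x^0)-\min_Xf_P\le\tau\big(1+P(0)-\min_{\|u\|\le\kappa\Lambda}P(u)\big)$.*

*(ii) If $x\in X$ satisfies $\|d_\beta(x)\|\le\rho$ for $f=f_P$, then the vector $u$ of the first $n-7$ entries of $(x-x^0)/\delta$ satisfies*
$$\|u\|\le\kappa\Lambda,\qquad \langle\nabla P(u),u\rangle+\Lambda\|\nabla P(u)\|\le C.\tag{4}$$

*Proof.* Let $\tilde A\in\mathbb R^{7\times n}$ have entries $\tilde A_{ji}=a_i\,i^{j-1}$. Its first row is $a^T$, and it is in general position by the Vandermonde determinant. Let $z(x)$ consist of the last six entries of $\tilde Ax$. Then
$$J:S\to\mathbb R^{n-7}\times\mathbb R^6,\qquad Jx=(x_1,\dots,x_{n-7};\,z(x)),$$
is an isomorphism. Take $\nu\ge\max\{\|J\|,\|J^{-1}\|\}$ and $\Omega\ge\max_X\|x\|$, and set
$$\kappa=\frac{\nu^2\Omega}\rho,\qquad C=1+\frac{\beta\rho(\Omega+\rho)}\tau,\qquad\delta=\frac\rho{\nu\Lambda}.$$
We use the coordinates $(u,z)=Jx/\delta$ on $S$. Every $x\in X$ has $\|(u,z)\|\le\kappa\Lambda$, and $\|(u,z)\|\le\Lambda$ implies $\|x\|\le\rho$.

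By Lemma 3 there is a multilinear $\tilde P$, linear in $P$, that equals $P(x_1,\dots,x_{n-7})$ on $\ker\tilde A$. There is also a multilinear quadratic $\tilde Q$ that equals $\|z(x)\|^2$ on $S$. Put $\hat P=\tilde P\circ J^{-1}$, so that $\hat P(u,0)=P(u)$. Let $M\ge1$ bound the norms of the gradients and Hessians of all the $\hat P$ on the ball of radius $\kappa\Lambda$. Define
$$f_P(x)=\tau\,(\tilde P+K\tilde Q)(x/\delta),\qquad K=(3\kappa\Lambda M)^2 .$$
On $X$ we have
$$f_P/\tau=\hat P(u,z)+K\|z\|^2\ge P(u)-M\|z\|+K\|z\|^2\ge P(u)-1,$$
which gives (i).

For (ii), let $d=d_\beta(x)$, and take $s\in S$ with $\|s\|\le\rho$. Since $s+d\in X$, the optimality condition for $d$ gives $\langle\nabla f_P(x)+\beta d,\,s-x\rangle\ge0$. Thus
$$\langle\nabla f_P(x),x-s\rangle\le\beta\rho(\Omega+\rho).$$
Choose $s$ with coordinates $(v,0)$, where $\|v\|\le\Lambda$, and divide by $\tau$:
$$\begin{aligned}C-1&\ge\langle\nabla_u\hat P(u,z),u-v\rangle+\langle\nabla_z\hat P(u,z),z\rangle+2K\|z\|^2\\&\ge\langle\nabla P(u),u-v\rangle-3\kappa\Lambda M\|z\|+2K\|z\|^2\ \ge\ \langle\nabla P(u),u-v\rangle-1.\end{aligned}$$
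Maximizing over $v$ gives (4). ∎

### 2.4 Lower bound for one equality constraint and bounds

A generic multilinear polynomial takes very negative values on large balls, which would spoil the gap in Lemma 4(i). We avoid this by confining its variables to a hypersurface on which they stay bounded.

**Theorem 1.** *Let Assumption 2 hold, $n\ge10$ and $\beta,\Delta,\theta>0$. There is a distribution over multilinear polynomials $f$, all with $F(x^0)-F^*\le\Delta$, such that every algorithm making fewer than $2^{n-10}$ measurements satisfies*
$$\Pr\big(\|d_\beta(\hat x)\|\le\rho\big)\le\theta .$$

*Proof.* Let $r=n-8$ and write $u=(y,w)\in\mathbb R^r\times\mathbb R$. Define
$$\Psi(y,w)=(1+w^2)\|y\|^2-w,\qquad\phi(y)=\frac{2\|y\|^2}{1+\sqrt{1-4\|y\|^4}} .$$
The gradient of $\Psi$ vanishes nowhere. For $\|y\|\le1/2$, the only solution of $\Psi(y,w)=0$ with $w<1$ is $w=\phi(y)$. Since $\nabla^2\phi(0)=2I$, we can fix $\sigma\in(0,1/2]$ as in Section 2.2.

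Let $W$ be the space of multilinear polynomials in $y$. Take $B$ as in Section 2.2, and so small that $\|\nabla R\|\le\sigma$ on the unit ball for all $R\in B$. By Lemma 2(i), Lemma 1 applies with $j=r-1$ and $q=2^{n-10}-1$. Fix the resulting $\eta$, and take $\kappa,C$ from Lemma 4 with $\tau=\Delta/2$.

For $\Lambda\ge3$ consider the family
$$P_R(u)=R(y)+w+\gamma\,\Psi(u)^2,\qquad R\in B .$$
If $\|y\|\ge1$, then $\langle\nabla\Psi(u),u\rangle\ge\Psi(u)\ge3/4$. We can therefore choose $\gamma=\gamma(\Lambda)\ge\Lambda$ so large that, for all $R\in B$,
$$P_R(u)\ge P_R(0)\quad\text{and}\quad\langle\nabla P_R(u),u\rangle>C\qquad\text{whenever }\|u\|\le\kappa\Lambda,\ \|y\|\ge1.\tag{5}$$
Since $w\ge-\Psi$, we always have $w+\gamma\Psi^2\ge-1/4$. So $P_R(u)\ge P_R(0)-1$ when $\|y\|\le1$. By (5) and Lemma 4(i), each $f_{P_R}$ has gap at most $\Delta$.

We claim that, for $\Lambda$ large enough, (4) with $P=P_R$ implies $\|y-y(R)\|\le\eta$ for all $R\in B$.

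Let $u$ satisfy (4). Then $\|y\|<1$ by (5). With $\lambda=2\gamma\Psi(u)$, the gradient $g=\nabla P_R(u)$ has components
$$g_y=\nabla R(y)+2\lambda(1+w^2)y,\qquad g_w=1+\lambda(2w\|y\|^2-1).\tag{6}$$
The first identity gives $|\lambda|(1+w^2)\|y\|\le(\|g\|+\sigma)/2$. Hence
$$\langle g,u\rangle=\langle g_y,y\rangle+w+\lambda\Psi+\lambda(w^2-1)\|y\|^2\ge w+2\gamma\Psi^2-\tfrac32\|g\|-\tfrac14 .$$
Together with (4) this yields
$$(\Lambda-2)\|g\|+\gamma\Psi^2\le C+1,\qquad-\Psi\le w\le C+1 .$$
As $\Lambda\to\infty$, the points $u$ therefore stay bounded, while $g\to0$ and $\Psi\to0$.

Suppose that the claim fails along a sequence $\Lambda\to\infty$, and pass to a subsequence on which $R$ and $u$ converge. Since $g=(\nabla R,1)+\lambda\nabla\Psi$ and $\nabla\Psi\ne0$, the numbers $\lambda$ converge too. In the limit, $\Psi=0$, both expressions in (6) vanish, and $\|y-y(R)\|\ge\eta$.

Substituting $\|y\|^2=w/(1+w^2)$ in $g_w=0$ gives $\lambda(1-w^2)=1+w^2$, so $|\lambda|\ge1$. Then $g_y=0$ gives $(1+w^2)\|y\|\le\sigma/2$. Thus $y\in Y$ and $w\le\sigma^2/4$, so $w=\phi(y)$. The equations $g=0$ are now the Lagrange conditions for $R(y)+w$ on the graph of $\phi$. They say that $\nabla(\phi+R)(y)=0$, that is, $y=y(R)$. This contradiction proves the claim.

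Fix such a $\Lambda$, and let $f=f_{P_R}$ with $R$ uniform in $B$. The map $R\mapsto f$ is affine, so a measurement of $f$ is a measurement of $R$ plus a known constant. An output with $\|d_\beta(\hat x)\|\le\rho$ locates $y(R)$ within $\eta$, by Lemma 4(ii) and the claim. By Lemma 1 this has probability at most $\theta$. ∎

The hard functions lie in $\mathcal C_L$ for every $L$, and $\rho$ does not depend on $\Delta$. The distribution does not depend on the algorithm. Using $\theta/(k+1)$ in place of $\theta$, the conclusion therefore holds simultaneously for any $k+1$ iterates produced within the budget.

Consequently, no algorithm with polynomially many measurements per iteration satisfies (3) with $\Gamma=2L$, even if the right side is multiplied by a polynomial in $n$. Taking $\beta=\epsilon/\rho$ gives the same lower bound for $\epsilon$-stationary points, for every $\epsilon>0$.

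### 2.5 Constrained minimization of smooth objective functions

The penalties above use the compactness of $X$. When $h=0$, the available degree is limited by the number of equality constraints.

**Theorem 2.** *Let $h=0$, let $A$ be in general position, and suppose that $\ell=2\lceil m/2\rceil\le n/2$. For all $\epsilon,\Delta,\theta>0$ there is a distribution over multilinear polynomials, all with $F(x^0)-F^*\le\Delta$, on which every algorithm making fewer than $\frac18\binom n\ell$ measurements finds an $\epsilon$-stationary point with probability at most $\theta$.*

*Proof.* Identify $S$ isometrically with $\mathbb R^r$, where $r=n-m$. Let $W$ be the space of polynomials of degree at most $\ell$, and let $\phi(y)=(1+\|y\|^2)^{\ell/2}\in W$. We have $\nabla^2\phi(y)\succeq2(1+\|y\|^2)^{\ell/2-1}I$. For a small enough ball $B$, each $\phi+R$ with $R\in B$ is therefore $1$-strongly convex on $\mathbb R^r$, and its value at $0$ exceeds its minimum by at most $1$.

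Put $i=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ and $j=r-i\ge0$. By Lemma 2(ii) and $\ell\ge m$,
$$c_j(W)\ge i\binom{n-1-i}{\ell-1}\ge i\Big(1-\frac{i(\ell-1)}{n-1}\Big)\binom{n-1}{\ell-1}\ge\frac n{8\ell}\binom{n-1}{\ell-1}=\frac18\binom n\ell .$$
The second inequality is a union bound for a random $(\ell-1)$-subset to meet $i$ given elements.

Take $\eta$ from Lemma 1 and put $\delta=\eta\Delta/\epsilon$. Since $\ell\le m+1$, Lemma 3 gives a multilinear $f$, affine in $R$, with $f(\delta y)=\Delta(\phi+R)(y)$ on $S$. Its gap is at most $\Delta$. If $\delta y$ is $\epsilon$-stationary, then
$$\|y-y(R)\|\le\|\nabla(\phi+R)(y)\|\le\epsilon\delta/\Delta=\eta,$$
and Lemma 1 applies. ∎

## 3 Upper bounds for constrained minimization of composite objective functions

In this section we show that multilinear polynomials are the only obstruction. Once they have been measured, the $\epsilon^{-2}$ rate of [15] returns. This requires an argument, because the gradient need not be even locally Lipschitz on $X$. An example is $x_1x_2\log(x_1^2+x_2^2)$ on the line $x_1=x_2$.

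### 3.1 A trust-region algorithm with multilinear correction

Let $D_i^tf(x)=(f(x+te_i)-f(x))/t$ and $D_I^t=\prod_{i\in I}D_i^t$. If $h=0$ and $A$ is in general position, put $\ell=2\lceil m/2\rceil$. Otherwise put $\ell=n$. Define
$$t=\frac\epsilon{120\sqrt nL},\qquad\varrho=\frac t{2\sqrt n},$$
and choose $\lambda\in\{t,2t,4t,\dots\}$ with $\lambda\ge\max\{3^nt,\ t+8\Delta/\epsilon\}$. We state the method for $x^0=0$.

> **Algorithm (M-TR)**
>
> Compute $p(x)=\sum_{3\le|I|\le\ell}D_I^\lambda f(0)\,x^I$. Then, for $k\ge0$:
>
> 1. Form the model $\psi_k(s)=p(x^k+s)+\sum_{|I|\le2}D_I^t(f-p)(x^k)\,s^I$.
> 2. Choose $s^k\in\arg\min\{\psi_k(s)+\frac\epsilon{4\varrho}\|s\|^2+\bar h(x^k+s):\ \|s\|\le\varrho\}$.
> 3. Set $x^{k+1}=x^k+s^k$. If $\|s^k\|<\varrho$, return $x^{k+1}$.

Apart from the correction $p$, this is an interpolation-based trust-region method in the sense of [6]. It evaluates $f$ outside $X$, and we count only evaluations. For $\ell=2$ we have $p=0$, and Step 2 is a classical trust-region subproblem. In general Step 2 may be computationally hard.

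### 3.2 Convergence of Algorithm (M-TR)

Controlling mixed differences by pure ones is classical [14], and the dyadic summation below is the one behind Marchaud's inequality [8]. We need a version that keeps track of the polynomial part.

**Lemma 5.** *For $f\in\mathcal C_L$ there is a polynomial $p_f=\sum_{|I|\ge3}c_Ix^I$ such that:*

*(i) $|D_I^\mu f(0)-c_I|\le2^{|I|}L\mu^{2-|I|}$ for $|I|\ge3$ and $\mu\in\{t,2t,4t,\dots\}$;*

*(ii) $f(x)-p_f(x)=o(\|x\|^3)$ as $\|x\|\to\infty$;*

*(iii) $|D_J^t(f-p_f)(x)|\le7L/t$ for all $x$ and $|J|=3$.*

*Proof.* For $g\in\mathcal C_L$ we have $|(D_i^{2\mu}-D_i^\mu)g|\le L\mu/2$ everywhere. The difference operators commute, and $D_i^\mu$ has norm at most $2/\mu$ on bounded functions. Changing one factor at a time gives
$$|D_I^{2\mu}g-D_I^\mu g|\le\tfrac12(2^{|I|}-1)L\mu^{2-|I|}.\tag{7}$$
For $|I|\ge3$ these bounds are summable over $\mu=t,2t,4t,\dots$. So $D_I^\mu f(0)$ has a limit $c_I$, and (i) holds. For $|I|=2$ and $|I|=1$, the same bounds give $D_I^\mu f(0)=O(\log\mu)$ and $O(\mu)$ respectively.

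Let $\Pi_i$ denote linear interpolation in $x_i$ at the nodes $0$ and $\mu$. On the cube $[-\mu,\mu]^n$ it has norm at most $3$, and $|f-\Pi_if|\le L\mu^2$. Hence
$$\Pi_1\cdots\Pi_nf=\sum_ID_I^\mu f(0)x^I$$
differs from $f$ on this cube by at most $3^nL\mu^2$. By the coefficient estimates it differs from $p_f$ there by $O(\mu^2\log\mu)$. This proves (ii).

By (ii), $D_J^\mu(f-p_f)(x)\to0$ as $\mu\to\infty$ when $|J|=3$. Summing (7) for $g=f-p_f$ gives (iii). ∎

The next lemma explains why the bounds are needed in Theorem 1.

**Lemma 6.** *If $A$ is in general position and $f\in\mathcal C_L$ is bounded below on $S$, then $c_I=0$ whenever $|I|>2\lceil m/2\rceil$.*

*Proof.* Suppose that $p_f$ has degree $d>2\lceil m/2\rceil$, and let $G$ be its homogeneous part of degree $d$. By Lemma 5(ii), $G(s)=\lim_{\alpha\to\infty}\alpha^{-d}f(\alpha s)\ge0$ for $s\in S$.

Choose a set $J$ of $m+1$ indices contained in a monomial of $G$. By general position there is $v\in S$ with support exactly $J$. For $s\in S$, the polynomial $\alpha\mapsto G(s+\alpha v)$ is nonnegative and has degree at most $m+1$. Its coefficient of $\alpha^{m+1}$ is $v^J\partial_JG(s)$.

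Here $\partial_JG$ is a nonzero multilinear form of degree $d-m-1$ in the coordinates outside $J$. By general position these coordinates take arbitrary values on $S$. If $m$ is even, we obtain a nonnegative polynomial of odd degree. If $m$ is odd, then $d>m+1$, so $\partial_JG$ takes both signs and we obtain a negative leading coefficient. Both are impossible. ∎

**Lemma 7.** *Let Assumption 1 hold and $\|x^k\|\le8\Delta/\epsilon$. Then the error $e(s)=f(x^k+s)-\psi_k(s)$ satisfies $e(0)=0$ and $\|\nabla e(s)\|\le\epsilon/8$ for $\|s\|\le\varrho$.*

*Proof.* By the choice of $\ell$ and Lemma 6, $p_f$ has no terms of degree above $\ell$. For $|J|=3$ and $\|x\|_\infty\le\lambda$, Lemma 5(i) gives
$$|D_J^t(p-p_f)(x)|=|\partial_J(p-p_f)(x)|\le\sum_{I\supseteq J}2^{|I|}L/\lambda\le L/t .$$
So $g=f-p\in\mathcal C_L$ satisfies $|D_J^tg|\le8L/t$ on this cube.

Let $\|s\|_1\le t$, and let $s_{<i}$ be $s$ with the entries $i,\dots,n$ set to zero. For $G\in\mathcal C_M$, moving one coordinate at a time gives
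$$\Big|G(x+s)-G(x)-\sum_is_iD_i^tG(x+s_{<i})\Big|\le\frac M2\sum_i(s_i^2+t|s_i|)\le Mt^2 .$$
Apply this at $x=x^k$ to $g$, then to each $D_i^tg\in\mathcal C_{2L/t}$ with increment $s_{<i}$, and then to each $D_j^tD_i^tg\in\mathcal C_{4L/t^2}$, $j<i$, with increment $s_{<j}$. The terms evaluated at $x^k$ form the sum in Step 1. The remaining terms are third differences inside the cube. Therefore
$$|e(s)|\le Lt^2+t\cdot2Lt+\frac{t^2}2\cdot4L+\frac{t^3}6\cdot\frac{8L}t\le7Lt^2 .$$
If $\|s\|\le\varrho$, then $\|s\|_1\le t/2$. Since $e\in\mathcal C_L$,
$$|\nabla_ie(s)|\le\frac{|e(s+\frac t2e_i)-e(s-\frac t2e_i)|}t+\frac{Lt}4\le15Lt .$$
Finally, $15\sqrt nLt=\epsilon/8$. ∎

**Theorem 3.** *Under Assumption 1, with $L,\epsilon>0$, Algorithm (M-TR) returns an $\epsilon$-stationary point after at most*
$$\sum_{j=0}^{\ell}\binom nj+n^2\Big(1+\frac{1920\,nL\Delta}{\epsilon^2}\Big)$$
*evaluations of $f$. Here $\ell=2\lceil m/2\rceil$ if $h=0$ and $A$ is in general position, and $\ell=n$ otherwise.*

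*Proof.* Suppose that $\|x^k\|\le8\Delta/\epsilon$. If $\|s^k\|<\varrho$, the optimality condition of Step 2 gives
$$-\nabla\psi_k(s^k)-\tfrac\epsilon{2\varrho}s^k\in\partial\bar h(x^{k+1}),$$
so $x^{k+1}$ is $\epsilon$-stationary by Lemma 7. If $\|s^k\|=\varrho$, comparison with $s=0$ gives
$$F(x^{k+1})\le F(x^k)-\frac{\epsilon\varrho}4+e(s^k)\le F(x^k)-\frac{\epsilon\varrho}8 .$$
After $k$ steps of the second kind we have $k\epsilon\varrho/8\le\Delta$. Hence $\|x^k\|\le k\varrho\le8\Delta/\epsilon$, which closes the induction, and $k\le1920\,nL\Delta/\epsilon^2$.

Computing $p$ uses the points $\lambda\sum_{i\in I}e_i$ with $|I|\le\ell$. Each model uses $1+n+\binom n2\le n^2$ further values. ∎

Since $\sum_{j\le\ell}\binom nj\le2\binom n\ell$ for $\ell\le n/3$, Theorems 1–3 combine as follows.

**Corollary 1.** *Under Assumption 1, the worst-case number of measurements needed to find an $\epsilon$-stationary point with probability $1/2$ is, up to absolute constant factors:*

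*(i) $2^n$, if Assumption 2 holds, $n\ge10$ and $n^3L\Delta/\epsilon^2\le2^n$;*

*(ii) $\binom n\ell$, if $h=0$, $A$ is in general position, $\ell=2\lceil m/2\rceil\le n/3$ and $n^3L\Delta/\epsilon^2\le\binom n\ell$.*

## 4 Explicit quartic instances

The number $\eta$ in Lemma 1 comes from a compactness argument, so Theorems 1 and 2 give no bound on the coefficients of the hard functions. In this section we show that hardness persists, in the complexity-theoretic sense, for coefficients of polynomial bit length.

We use the main result of Fearnley, Goldberg, Hollender and Savani [9] in its approximate form, after an affine change of variables: *given a rational quadratic $g$ on $\mathbb R^s$ and a rational $\xi>0$ in binary, it is CLS-hard to find $\bar y\in[-1,1]^s$ such that*
$$\bar y_i>-1\ \Rightarrow\ \nabla_ig(\bar y)\le5\xi,\qquad\bar y_i<1\ \Rightarrow\ \nabla_ig(\bar y)\ge-5\xi\qquad\forall i.\tag{8}$$
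We replace this box by chains of squarings. The simulation of arithmetic gates by squared penalties also appears in [2, 9].

**Theorem 4.** *Let $X=\{x\in[-1,1]^n:\mathbf 1^Tx=0\}$. Given a rational multilinear polynomial $f$ of degree at most four, it is CLS-hard to find $x\in X$ with $\|d_1(x)\|\le1/2$, even on instances with $f(0)-\min_Xf\le1$.*

*Proof.* We may assume that the absolute values of the coefficients of $g$ sum to at most $1$, and that $\xi\le1/2$. Set
$$Z=2sk,\qquad\gamma=2Z/\xi,\qquad\zeta=\xi(12Z)^{-k-1},\qquad\zeta'=(3Z)^k\zeta=\frac{\xi\,4^{-k}}{12Z},$$
where $k=O(\log(s/\xi))$ is a positive integer with $\gamma(1-\xi)^{2^k}<4^{-k}\xi$. In the $sk$ variables $u_{ij}$, $0\le j<k$, with $y_i=u_{i0}$ and the convention $u_{ik}=0$, define
$$P(u)=g(y)+\frac\gamma2\sum_{i=1}^s\sum_{j=1}^k(u_{i,j-1}^2-u_{ij})^2 .$$

*Step 1: the instance.* We have $|\langle\nabla g(y),y\rangle|\le2+2\|y\|^2$ and $\gamma\ge8$. The inequality $(\alpha-\alpha')(2\alpha-\alpha')\ge\alpha^2-\frac54\alpha'^2$ then gives
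$$\langle\nabla P(u),u\rangle\ge\gamma\sum_{i,j}(u_{ij}^4-2u_{ij}^2)-2\ge\gamma(\|u\|^2-3sk).\tag{9}$$
So $P$ attains its minimum at a point with $\|u\|^2\le3sk$, and $P(0)-\min P\le2+3sk$.

Apply Lemma 4 to $\mathcal P=\{P\}$ with $n=sk+7$, $\beta=1$, $\rho=1/2$, $\tau=1/(3+3sk)$ and $\Lambda=(C+3sk\gamma)/\zeta$. The resulting $f$ is a multilinear quartic with gap at most $1$. It is computable in polynomial time: Lemma 3 needs a bounded number of rounds of rational substitutions, and $\nu,\Omega,M$ may be taken to be integer upper bounds of polynomial length.

By (4) and (9), any $x\in X$ with $\|d_1(x)\|\le1/2$ yields $u$ with $\|\nabla P(u)\|\le\zeta$. Using (9) again gives $\|u\|\le Z$, and hence $|\nabla_ig(y)|\le2Z$.

*Step 2: the chains.* Fix $i$, write $u_j=u_{ij}$, and put $\mu_j=\gamma(u_{j-1}^2-u_j)$. The gradient bound gives
$$|\nabla_ig(y)+2y_i\mu_1|\le\zeta,\qquad|2u_j\mu_{j+1}-\mu_j|\le\zeta\quad(1\le j<k).\tag{10}$$
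We derive three facts.

(a) *All $\mu_j\ge-\zeta'$.* We have $\mu_k\ge0$. If $\mu_j<0$, then $u_j>0$, so $-\mu_j\le2Z\max\{-\mu_{j+1},0\}+\zeta$. The claim follows by backward induction.

(b) *$|y_i|\le1+\xi$.* Otherwise let $j\ge1$ be the first index with $u_j\le1+\xi$. Then $\mu_j\ge\gamma\xi=2Z$, and $\mu_l\ge2\mu_{l+1}-\zeta\ge\mu_{l+1}$ for $l=j-1,\dots,1$. Thus $|2y_i\mu_1|\ge4Z$, contrary to (10).

(c) *If $|y_i|\le1-\xi$, then $\mu_1\le\xi$.* Otherwise we show by induction that $\mu_j\ge4^{1-j}\xi$ and $|u_{j-1}|\le(1-\xi)^{2^{j-1}}$. If this holds for some $j<k$, then $2u_j\mu_{j+1}\ge\mu_j/2>2Z\zeta'$. By (a), both $u_j$ and $\mu_{j+1}$ are positive. Since $\mu_j>0$, we have $u_j<u_{j-1}^2\le1$, and therefore $\mu_{j+1}\ge\mu_j/4$. At $j=k$ we obtain
$$4^{1-k}\xi\le\mu_k=\gamma u_{k-1}^2\le\gamma(1-\xi)^{2^k},$$
contrary to the choice of $k$.

*Step 3: rounding.* Put $\bar y_i=\operatorname{sign}(y_i)$ if $|y_i|>1-\xi$, and $\bar y_i=y_i$ otherwise. In the first case, (a), (b) and (10) give $\operatorname{sign}(y_i)\nabla_ig(y)\le\zeta+3\zeta'\le\xi$. In the second case, (a), (c) and (10) give $|\nabla_ig(y)|\le3\xi$. By (b) we have $\|\bar y-y\|_\infty\le\xi$, so each partial derivative of $g$ changes by at most $2\xi$. Hence $\bar y$ satisfies (8). ∎

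By (2), the same problem without the equality constraint, with gap at most $1$ on the box, is solved with constant probability in $O(n)$ iterations of (1-RCD). We conclude that the change of assumption between the two parts of [15] is forced by the problem itself. Once an equality constraint is combined with bounds, no method with a polynomial guarantee can rely on coordinate Lipschitz constants alone. We leave open whether the factor $n^3$ in the accuracy-dependent term of Theorem 3 can be reduced.
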